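\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ST}{\textsf{S}^3\textsf{T}}

\title{A Short Proof of the False Alarm Approximation for the $\ST$ Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a half-page proof of the approximation of Chen, Kim and Xie for the false alarm probability of the $\ST$ statistic. It covers every parameter dimension and covariance model, and it replaces the additive $o(1)$ in their theorem by an exponential bound. The proof is short because the probability and its approximation both tend to zero. We therefore also examine the stronger assertion that their ratio tends to one. This is false when the number of sensors is fixed. After two corrections to the formula, it is true when the number of sensors grows fast enough with the threshold. We derive this from an exact identity for the moment generating function of the maximum.
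\end{abstract}

\section{Introduction}

A sensor network that watches for a weak correlated signal must search over both the time at which the signal starts and the parameters of its correlation. Setting the alarm threshold then requires the null distribution of the maximum of a random field. For the $\ST$ score statistic, this field consists of standardized Gaussian quadratic forms. The main result of \citet[Theorem~1]{CKX} is a formula for the probability that it reaches a high threshold $b$.

Their derivation follows \citet{S88} and \citet{XS}. It discretizes the parameter, decomposes the event by the last crossing, and imports two lemmas on the local field. It treats a scalar parameter, and it replaces the field by a Gaussian one without bounding the error. We know of no later proof. The closest rigorous results concern asymptotically Gaussian fields \citep{CL} and smooth score fields \citep{NSY}; see \citet{DHR} for the Gaussian case.

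We prove the theorem as stated from one observation: a standardized quadratic form has no eigenvalue above $1/\sqrt2$. This makes both sides exponentially small. Such an argument does not explain the shape of the formula, so we also study the relative error. We show that it need not vanish, and we prove a corrected ratio statement in high dimension. That proof needs no last crossing decomposition, double sum or local limit theorem. Its change of measure comes from \citet{SY00} and \citet{NSY}, and was applied to exponential moments of maxima by \citet{DY}, who also express discrete Pickands constants as the probability of a maximum at the origin. Recovering the tail of a Gaussian supremum from its Laplace transform is an idea of \citet{L}. We adapt it to convex functions through the inequality of \citet{Eh}, a standard tool for such functions \citep{PV}.

Section 2 sets up the statistic and the formula. Section 3 states the results, and Section 4 summarizes their scope. Appendix A is the entire proof of the original theorem. The other appendices serve only the additional results.

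\section{Problem Formulation}

All probabilities refer to the null hypothesis, under which $y_1,\dots,y_N\in\R^p$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ positive definite. Stack the last $\tau$ of the vectors $\Sigma^{-1/2}y_\ell$ into a standard normal vector $z_\tau\in\R^{p\tau}$. A signal on these samples has covariance proportional to a nonzero matrix $V_\tau(\theta)$, where $\theta\in\Theta\subset\R^d$ and $V_\tau$ is a principal submatrix of $V_{\tau+1}$. Put
\[
B_\tau(\theta)=(I_\tau\otimes\Sigma^{-1/2})V_\tau(\theta)(I_\tau\otimes\Sigma^{-1/2}).
\]
Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $\ST$ statistic and its maxima are
\[
W(\tau,\theta)=\frac{z_\tau^\intercal B_\tau(\theta)z_\tau-\tr B_\tau(\theta)}{\sqrt2\,\|B_\tau(\theta)\|},\qquad
M_\tau=\sup_{\theta\in\Theta}W(\tau,\theta),\qquad M=\max_{1\le\tau\le N}M_\tau .
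\]
A false alarm is the event $M\ge b$.

We express the quantities of \citet{CKX} through the eigenvalues $\lambda_i$ of $B_\tau/(\sqrt2\|B_\tau\|)$. These satisfy
\begin{equation}\label{eig}
\lambda_i\ge0,\qquad \sum_i\lambda_i^2=\tfrac12 .
\end{equation}
The cumulant generating function $\psi$ of $W(\tau,\theta)$ is given by
\begin{equation}\label{psi}
\psi(\xi)=-\sum_i\Big[\xi\lambda_i+\tfrac12\log(1-2\xi\lambda_i)\Big],\qquad
\psi'(\xi)=\xi\sum_i\frac{2\lambda_i^2}{1-2\xi\lambda_i},
\end{equation}
for $0\le\xi<1/(2\max_i\lambda_i)$. Let $\xi_0$ solve $\psi'(\xi_0)=b$, so that it minimizes $\psi(\xi)-b\xi$. Suppressing the argument $(\tau,\theta)$, set
\begin{align*}
\sigma^2&=\sum_i\frac{\lambda_i^2}{(1-2\xi_0\lambda_i)^2},&
g&=\frac{e^{\psi(\xi_0)-b\xi_0}}{\sigma\sqrt{2\pi}},\\
\mu&=\tau\Big[\frac{\|B_{\tau+1}\|^2}{\|B_\tau\|^2}-1\Big]\ge0,&
H&=-\nabla_s^2\,\E[W(\tau,\theta)W(\tau,s)]\big|_{s=\theta}.
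\end{align*}
With $\phi$ and $\Phi$ the standard normal density and distribution function, let
\[
\nu(x)=\frac{(2/x)[\Phi(x/2)-1/2]}{(x/2)\Phi(x/2)+\phi(x/2)},\qquad \kappa(x)=\frac{x^2}{2}\nu(x),
\]
and $\nu(0)=1$. Writing $|H|$ for the determinant, the approximation of \citet{CKX} is
\begin{equation}\label{alpha}
\alpha(b)=\frac1{(2\pi)^{d/2}}\sum_{\tau=1}^N\int_\Theta
\frac{(b\xi_0)^{d/2}}{\xi_0}\,g\,|H|^{1/2}\,\kappa\big(b\sqrt{\mu/\tau}\big)\,d\theta .
\end{equation}

\section{False Alarms in Offline Detection}

\subsection{Approximation with additive error}

The last assertion below is Theorem~1 of \citet{CKX}. As in their offline setting, the sample size is fixed. We assume only that their formula makes sense.

\begin{theorem}[Additive approximation of the significance level]\label{main}
Fix $N$, $p$, $\Theta\subset\R^d$ and the covariance model, and suppose that $\alpha(b)$ is defined and finite for some $b>0$. Then $U=\sum_{\tau\le N}\int_\Theta|H|^{1/2}\min(1,\mu/\tau)\,d\theta$ is finite, and for all $b\ge1$,
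\[
\PP(M\ge b)\le 2^{pN/2}e^{-b/3},\qquad 0\le\alpha(b)\le 3U\,b^{d+2}e^{-b/3}.
\]
In particular, $\PP(M\ge b)=\alpha(b)+o(1)$ as $b\to\infty$.
\end{theorem}

The proof, in Appendix A, uses \eqref{eig}, \eqref{psi} and Markov's inequality.

\subsection{Approximation with relative error}

One may ask for more in two ways. A lemma in the original derivation lets $N$ grow in proportion to $b$, and the intended use of \eqref{alpha} suggests that $\PP(M\ge b)/\alpha(b)\to1$. To let $N$ and $p$ vary, we need a temporal model that stays fixed. Call the model \emph{regular} if the following conditions hold.
\begin{enumerate}
\item $V_\tau(\theta)=R_\tau(\theta)\otimes\Lambda$, where $[R_\tau(\theta)]_{ij}=r_{|i-j|}(\theta)$ is a correlation matrix.
\item $\Theta$ is compact and convex with nonempty interior, and $\theta\mapsto(r_k(\theta))_{k\ge0}$ is a $C^3$ map from a neighborhood of $\Theta$ into $\ell^2$.
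\item $\sum_{k=1}^d[r_k(\theta)-r_k(\theta')]^2\ge c|\theta-\theta'|^2$ on $\Theta$, for some $c>0$.
\end{enumerate}
Both temporal models of \citet{CKX} are regular, up to a scaling that does not affect $W$ or $\alpha$. For VAR(1), $r_k=\theta^k$ and $\Theta$ is a compact interval in $(-1,1)$. For VARMA(1,1),
\[
r_k=\theta_1^{k-1}r_1\quad(k\ge1),\qquad r_1=\theta_1-\frac{\theta_2(1-\theta_1^2)}{1+\theta_2^2-2\theta_1\theta_2},
\]
and we take $\Theta$ inside $\{|\theta_1|,|\theta_2|<1,\ \theta_1\ne\theta_2\}$. There the third condition follows from $\theta_1=r_2/r_1$ and $\partial r_1/\partial\theta_2<0$.

Below, $\Theta$ and $(r_k)$ are fixed, while $N$, $p$, $\Sigma$ and $\Lambda$ may depend on $b$.

\begin{proposition}[Growing samples and failure of the ratio]\label{grow}
Consider a regular model, and let $b\to\infty$ with $N$ bounded by a fixed power of $b$.
\begin{enumerate}
\item[(a)] $\PP(M\ge b)=\alpha(b)+o(1)$, uniformly in $p$, $\Sigma$ and $\Lambda$.
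\item[(b)] For VAR(1) with $p$, $\Sigma$ and $\Lambda$ fixed, $\alpha(b)/\PP(M\ge b)\to0$ exponentially fast.
\end{enumerate}
\end{proposition}

The failure in (b) comes from the window $\tau=1$, which has the heaviest tail but receives no weight in \eqref{alpha}. This effect disappears when the signal occupies many spatial directions. To measure this, let $\Gamma$ be $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ scaled so that $\|\Gamma\|=1$, and let $\varepsilon\le1$ be its largest eigenvalue. If $\Gamma$ has bounded condition number, then $\varepsilon$ is of order $p^{-1/2}$.

Two corrections are still needed. First, the variance of $W$ after exponential tilting is $\psi''(\xi_0)=2\sigma^2$. Second, $\nu$ is a numerical substitute \citep{SY07} for the exact overshoot function of \citet{S85}. Accordingly, let $\alpha_*(b)$ be \eqref{alpha} with $g$ and $\kappa$ replaced by
\[
g_*=\frac g{\sqrt2},\qquad
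\kappa_*(x)=\exp\Big(-2\sum_{n\ge1}\frac1n\Phi\big(-x\sqrt n/2\big)\Big).
\]
The function $\kappa_*$ is positive, continuous and increasing on $(0,\infty]$, with $\kappa_*(\infty)=1$.

\begin{theorem}[Relative approximation of the significance level]\label{ratio}
Consider a regular model, and let $b\to\infty$ with $d<N=O(b^2)$ and $\varepsilon=O(b^{-3})$. Then
\[
\PP(M\ge b)=\alpha_*(b)\,(1+o(1)).
\]
If moreover $N=o(b^2)$, for instance if $N$ is fixed, then $\PP(M\ge b)/\alpha(b)\to1/\sqrt2$.
\end{theorem}

Appendix B computes $\E e^{\xi M}$ by splitting according to the window that attains the maximum. The factor $|H|^{1/2}$ comes from a Gaussian integral, and $\kappa_*$ is the probability that a two-sided random walk peaks at the origin. Convexity of $M$ in the data then converts the result into a tail probability.

\section{Conclusions}

The additive approximation for the significance level of $\ST$ follows from an eigenvalue bound. As an asymptotic equivalence, the same formula fails for a fixed number of sensors. Its corrected form holds when $N=O(b^2)$ and the effective dimension $\varepsilon^{-2}$ is at least of order $b^6$. We make no claim about relative error for slower growth of the dimension, or about the online run length formula of \citet{CKX}. These limit statements do not contradict the agreement with simulation that they report at moderate thresholds.

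\begin{thebibliography}{99}
\bibitem[Adams and Fournier(2003)]{AF} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}, 2nd ed. Academic Press, 2003.
\bibitem[Chan and Lai(2006)]{CL} H.~P. Chan and T.~L. Lai. Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. \emph{Ann. Probab.} 34:80--121, 2006.
\bibitem[Chen et~al.(2017)]{CKX} J.~Chen, S.-H. Kim and Y.~Xie. $\ST$: An efficient score statistic for spatio-temporal surveillance. arXiv:1706.05331, 2017.
\bibitem[Debicki et~al.(2026)]{DHR} K.~Debicki, E.~Hashorva and T.~Rolski. Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775, 2026.
\bibitem[Dieker and Yakir(2014)]{DY} A.~B. Dieker and B.~Yakir. On asymptotic constants in the theory of extremes for Gaussian processes. \emph{Bernoulli} 20:1600--1619, 2014.
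\bibitem[Ehrhard(1983)]{Eh} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53:281--301, 1983.
\bibitem[Feller(1971)]{F} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem[Lifshits(1994)]{L} M.~A. Lifshits. Tail probabilities of Gaussian suprema and Laplace transform. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30:163--179, 1994.
\bibitem[Nardi et~al.(2008)]{NSY} Y.~Nardi, D.~O. Siegmund and B.~Yakir. The distribution of maxima of approximately Gaussian random fields. \emph{Ann. Statist.} 36:1375--1403, 2008.
\bibitem[Paouris and Valettas(2016)]{PV} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. arXiv:1611.01723, 2016.
\bibitem[Siegmund(1985)]{S85} D.~Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.
\bibitem[Siegmund(1988)]{S88} D.~Siegmund. Approximate tail probabilities for the maxima of some random fields. \emph{Ann. Probab.} 16:487--501, 1988.
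\bibitem[Siegmund and Yakir(2000)]{SY00} D.~Siegmund and B.~Yakir. Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6:191--213, 2000.
\bibitem[Siegmund and Yakir(2007)]{SY07} D.~Siegmund and B.~Yakir. \emph{The Statistics of Gene Mapping}. Springer, 2007.
\bibitem[Xie and Siegmund(2012)]{XS} Y.~Xie and D.~Siegmund. Spectrum opportunity detection with weak and correlated signals. In \emph{Proc. Asilomar Conference on Signals, Systems and Computers}, 2012.
\end{thebibliography}

\section*{Appendix A: Proof of Theorem \ref{main}}

\noindent{\bf Step 1: The probability.} By \eqref{eig}, $0\le\lambda_i\le1/\sqrt2$. Hence $W(\tau,\theta)\le|z_N|^2/\sqrt2$ for all $(\tau,\theta)$ at once, and
\[
\PP(M\ge b)\le e^{-\sqrt2\,b/4}\,\E e^{|z_N|^2/4}\le2^{pN/2}e^{-b/3}.
\]

\noindent{\bf Step 2: The formula.} By \eqref{eig} and \eqref{psi}, $\psi'(\xi)\ge\xi$ everywhere, $\psi'(\xi)\le2\xi$ on $[0,1/3]$, and $\sigma^2\ge1/2$. Since $\xi_0$ minimizes $\psi(\xi)-b\xi$, for $b\ge1$ we get
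\begin{equation}\label{saddle}
\tfrac13\le\xi_0\le b,\qquad
g\le\frac{e^{\psi(1/3)-b/3}}{\sqrt\pi}\le\frac{e^{1/9-b/3}}{\sqrt\pi}\le e^{-b/3}.
\end{equation}
The numerator of $\nu$ is at most $\phi(0)$, and its denominator increases from $\phi(0)$, so $\nu\le1$. Dropping $\phi(x/2)$ from the denominator gives $\kappa(x)\le2-1/\Phi(x/2)\le1$. Thus $\kappa(b\sqrt{\mu/\tau})\le b^2\min(1,\mu/\tau)$. Substitution in \eqref{alpha} gives $\alpha(b)\le3Ub^{d+2}e^{-b/3}$.

To see that $U<\infty$, fix $b$ with $\alpha(b)<\infty$. The factor $(b\xi_0)^{d/2}g/\xi_0$ is a positive continuous function of $(\lambda_i)$ on the compact set \eqref{eig}, so it is bounded below. Also $\kappa(x)\ge c\min(1,x^2)$ for some $c>0$, because $\nu$ is positive and continuous and $\kappa(\infty)=1$. So $U$ is at most a constant times $\alpha(b)$. \qed

\section*{Appendix B: Proof of Theorem \ref{ratio}}

From here on the model is regular, and $c,C$ denote positive constants independent of $b,N,p,\Sigma,\Lambda,\tau$ and $\theta$. For a symmetric $N\times N$ matrix $a$, put
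\[
Q(a)=\big[z_N^\intercal(a\otimes\Gamma)z_N-\tr(a\otimes\Gamma)\big]/\sqrt2 .
\]
Then $Q$ is linear and $\E[Q(a)Q(a')]=\langle a,a'\rangle$. Place $R_\tau$ in the lower right corner of an $N\times N$ zero matrix, and for $t=(\tau,\theta)$ write $u_t=u_\tau(\theta)=R_\tau(\theta)/\|R_\tau(\theta)\|$. We have
\[
W(t)=Q(u_t),\qquad H_{jk}=\langle\partial_ju_\tau,\partial_ku_\tau\rangle .
\]
We use three lemmas, proved in Appendices C--E. All $C^k$ norms are taken over $\Theta$.

\begin{lemma}\label{cum}
(a) For $\|a\|\le1/(3\varepsilon)$ we have $\log\E e^{Q(a)}=\frac12\|a\|^2+\rho(a)$, where $\rho(0)=0$ and $\|\nabla\rho(a)\|\le3\varepsilon\|a\|^2$.

(b) Let $Y$ be a random linear functional with $\E e^{Y(a)}\le C$ whenever $\|a\|\le1/3$. Then $\E\sup_\theta|Y(a(\theta))|^q\le C_q\|a(\cdot)\|_{C^1}^q$ for every $C^1$ map $a(\cdot)$ and every $q\ge1$.
\end{lemma}

\begin{lemma}\label{geo}
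Let $\delta=|\tau'-\tau|/\max(\tau,\tau')$.

(a) $\|u_\tau\|_{C^3}\le C$ and $\|u_{\tau'}-u_\tau\|_{C^3}\le C\sqrt\delta$.

(b) If $\tau>d$, then $\|u_{\tau'}(\theta')-u_\tau(\theta)\|^2\ge c(\delta+|\theta'-\theta|^2)$. In particular, $H\succeq cI_d$.

(c) $\mu\ge c$. For fixed $\theta$ and fixed integers $i,j$, as $\tau\to\infty$,
\[
\mu\to1,\qquad \tau\|u_{\tau+i}(\theta)-u_{\tau+j}(\theta)\|^2\to|i-j|,
\]
and the function $\langle u_\tau(\theta),u_{\tau+i}(\cdot)-u_\tau(\cdot)\rangle$ has $C^1$ norm $O(1/\tau)$.
\end{lemma}

\begin{lemma}\label{taub}
For each $b$, let $X_b$ be a convex function of a standard normal vector, whose dimension may depend on $b$. Suppose that $\log L_b=o(b^2)$ and that $\E e^{(b+s)X_b}\sim L_be^{(b+s)^2/2}$ for each fixed $s\in\R$. Then $\PP(X_b\ge b)\sim L_b\,\phi(b)/b$.
\end{lemma}

Fix $s\in\R$, put $\xi=b+s$, and let $b$ be large. Since $\varepsilon=O(b^{-3})$, Lemma \ref{cum}(a) gives
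\begin{equation}\label{rho}
\|\nabla\rho(a)\|\le C/b,\qquad|\rho(a)|\le C\qquad\text{for }\|a\|\le2b .
\end{equation}

\noindent{\bf Step 1: An exact identity.} Let $\hat\tau$ be the smallest maximizer of $M_\tau$. Let $\PP_t$ be the probability measure with density $e^{\xi W(t)}/\E e^{\xi W(t)}$, and put
\[
J_\tau=\frac{e^{\xi M_\tau}}{\xi^d\int_\Theta e^{\xi W(\tau,\theta')}d\theta'} .
\]
On the event $\hat\tau=\tau$ we have $e^{\xi M}=\xi^dJ_\tau\int_\Theta e^{\xi W(t)}d\theta$. Taking expectations,
\begin{equation}\label{id}
\E[e^{\xi M};\hat\tau=\tau]=\xi^de^{\xi^2/2}\int_\Theta e^{\rho(\xi u_t)}\,\E_t[J_\tau;\hat\tau=\tau]\,d\theta .
\end{equation}
To evaluate this, set $Y(a)=Q(a)-\xi\langle u_t,a\rangle$. Since the $u_t$ are unit vectors,
\begin{equation}\label{dec}
W(t')-W(t)=-\tfrac\xi2\|u_{t'}-u_t\|^2+Y(u_{t'}-u_t).
\end{equation}
By \eqref{rho}, uniformly for bounded $\|a\|$,
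\begin{equation}\label{clt}
\log\E_te^{Y(a)}=\tfrac12\|a\|^2+\rho(\xi u_t+a)-\rho(\xi u_t)=\tfrac12\|a\|^2+O(1/b).
\end{equation}
Put $K=1+\|Y(u_\tau(\cdot))\|_{C^2}$ and $D_{\tau'}=\sup_{\theta'}|Y(u_{\tau'}(\theta')-u_\tau(\theta'))|$. Lemmas \ref{cum}(b) and \ref{geo}(a) give
\begin{equation}\label{mom}
\E_tK^q\le C_q\quad(q\ge1),\qquad \E_tD_{\tau'}^4\le C\delta^2 .
\end{equation}

In Steps 2 and 3 we assume $\tau>d$ and work under $\PP_t$. Limits are taken with $\theta$ fixed in the interior of $\Theta$, along any sequence $b\to\infty$, and for any choice of $\tau=\tau(b)\le N-\lfloor N/b\rfloor$.

\medskip
\noindent{\bf Step 2: The parameter $\theta$.} On $\xi(\Theta-\theta)$ define $F(h)=\xi[W(\tau,\theta+h/\xi)-W(t)]$. Then $J_\tau=\max e^F/\int e^F$. By \eqref{dec} and Lemma \ref{geo}(a,b),
\begin{equation}\label{env}
F(h)\le-c|h|^2+K|h|,\qquad|\nabla F(h)|\le C|h|+K .
\end{equation}
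As $F(0)=0$, a maximizer has norm at most $K/c$. So $F\ge\max F-C$ within distance $1/K$ of it. By convexity of $\Theta$, this part of the domain has volume at least $cK^{-d}$. Hence $J_\tau\le CK^d$, and $\E_tJ_\tau^2\le C$ for all $\tau>d$ and $\theta\in\Theta$.

Let $\zeta$ be the gradient of $Y(u_\tau(\cdot))$ at $\theta$. Taylor's formula in \eqref{dec} gives
\[
F(h)=G(h)+O\big((|h|^3+K|h|^2)/\xi\big),\qquad G(h)=-\tfrac12h^\intercal Hh+\zeta^\intercal h .
\]
Whatever the value of $\zeta$, we have $\max e^G/\int_{\R^d}e^G=(2\pi)^{-d/2}|H|^{1/2}$. The domain of $F$ exhausts $\R^d$, and $G$ also obeys the first bound in \eqref{env}. Thus on each event $\{K\le K_0\}$, the maxima of $e^F$ and $e^G$ differ by $o(1)$ uniformly, and so do their integrals. Since $K$ is tight and $\E_tJ_\tau^2\le C$,
\begin{equation}\label{smooth}
\E_t\big|J_\tau-(2\pi)^{-d/2}|H|^{1/2}\big|\to0 .
\end{equation}

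\noindent{\bf Step 3: The window $\tau$.} We show that
\begin{equation}\label{walk}
\PP_t(\hat\tau=\tau)-\kappa_*\big(b\sqrt{\mu/\tau}\big)\to0 .
\end{equation}
Since $N=O(b^2)$, we may pass to a subsequence on which $b/\sqrt\tau\to x\in(0,\infty]$. By Lemma \ref{geo}(c), $b\sqrt{\mu/\tau}\to x$ as well. For $\tau'=\tau+i$, \eqref{dec} and Lemma \ref{geo}(b) give
\begin{equation}\label{far}
\begin{aligned}
W(\tau',\theta')-W(t)&\le-c\xi(\delta+|\theta'-\theta|^2)+D_{\tau'}+K|\theta'-\theta|\\
&\le-c\xi\delta+D_{\tau'}+CK^2/\xi .
\end{aligned}
\end{equation}
Now $M_\tau\ge W(t)$ and $\delta\ge|i|/N$. So for $i\ne0$, \eqref{mom} and Markov's inequality give
\begin{equation}\label{sum}
\PP_t(M_{\tau+i}\ge M_\tau)\le C(\xi^2\delta)^{-2}\le C/i^2 .
\end{equation}
If $x=\infty$, then $\xi^2\delta\ge\xi^2/(\tau+1)\to\infty$. The sum of the probabilities in \eqref{sum} then tends to zero by dominated convergence, which proves \eqref{walk}.

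Suppose $x<\infty$. Then $\tau\to\infty$ and $N-\tau\ge\lfloor N/b\rfloor\to\infty$. For fixed $i$, put
\[
a_i=\xi(u_{\tau+i}-u_\tau),\qquad
\Delta_i=\xi[W(\tau+i,\cdot)-W(\tau,\cdot)]=\xi\langle u_t,a_i\rangle+Y(a_i).
\]
By Lemma \ref{geo}(a,c) and Lemma \ref{cum}(b), $\|\Delta_i\|_{C^1}$ is bounded in probability. Let $\hat\theta_i$ maximize $W(\tau+i,\cdot)$. At $\theta'=\hat\theta_i$ the left side of \eqref{far} is at least $\Delta_i(\theta)/\xi$, so the first line of \eqref{far} forces $\hat\theta_i\to\theta$ in probability. Since
\[
\Delta_i(\hat\theta_0)\le\xi(M_{\tau+i}-M_\tau)\le\Delta_i(\hat\theta_i),
\]
we conclude that
\[
\xi(M_{\tau+i}-M_\tau)=\Delta_i(\theta)+o_P(1)=-\tfrac12\|a_i(\theta)\|^2+Y(a_i(\theta))+o_P(1).
\]
Here $a_0=0$ and $\|a_i(\theta)-a_j(\theta)\|^2\to x^2|i-j|$. By \eqref{clt}, applied to linear combinations of the $a_i(\theta)$, any finitely many of these variables converge jointly to the values $S_i$ of a two-sided random walk. Its two halves are independent and have $\mathcal N(-x^2/2,x^2)$ steps.

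By \eqref{sum}, the indices $|i|>m$ affect $\PP_t(\hat\tau=\tau)$ by at most $C/m$. Letting $b\to\infty$ and then $m\to\infty$, we obtain
\[
\PP_t(\hat\tau=\tau)\to\PP(S_n\le0\text{ for all }n\ge1)^2 .
\]
For every random walk, the Sparre Andersen formula \citep[Section XII.7]{F} states that $\PP(S_n\le0\text{ for all }n\ge1)=\exp(-\sum_{n\ge1}\PP(S_n>0)/n)$. Here $\PP(S_n>0)=\Phi(-x\sqrt n/2)$, so the limit is $\kappa_*(x)$.

\medskip
\noindent{\bf Step 4: Short windows.} If $\tau\le d$, then $u_\tau$ takes values in the unit sphere of the $\tau$-dimensional space of symmetric Toeplitz matrices. Its $d$ partial derivatives are tangent to that sphere, so $|H|=0$. Take a $1/b$-net of the sphere with $O(b^{d-1})$ points. Since $Q$ is linear, its maximum over the net is at least $1-1/(2b^2)$ times its maximum over the sphere. With $\xi'=\xi/(1-1/(2b^2))$, Lemma \ref{cum}(a) and \eqref{rho} give
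\[
\E[e^{\xi M};\hat\tau=\tau]\le\E e^{\xi M_\tau}\le Cb^{d-1}e^{\xi'^2/2}\le Cb^{d-1}e^{\xi^2/2}.
\]

\noindent{\bf Step 5: Conclusion.} For $\tau>d$, the quantity
\[
m_t=(2\pi)^{-d/2}|H|^{1/2}\kappa_*\big(b\sqrt{\mu/\tau}\big)
\]
lies between two positive constants. The difference $\E_t[J_\tau;\hat\tau=\tau]-m_t$ is bounded. By \eqref{smooth} and \eqref{walk}, for each interior $\theta$ it tends to zero uniformly over all but at most $N/b$ of these $\tau$. By dominated convergence, the sum over $\tau>d$ of its absolute integral over $\Theta$ is $o(N)$. Since $N-d\ge N/(d+1)$, it follows from \eqref{rho}, \eqref{id} and Step 4 that
\[
\E e^{\xi M}\sim L_be^{\xi^2/2},\qquad
L_b=b^d\sum_{\tau=d+1}^N\int_\Theta e^{\rho(bu_t)}m_t\,d\theta .
\]
The number $L_b$ does not depend on $s$ and is of order $Nb^d$. Each $W(t)$ is convex in $z_N$, so $M$ is too. Lemma \ref{taub} gives $\PP(M\ge b)\sim L_b\phi(b)/b$.

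Finally, $\psi(v)=v^2/2+\rho(vu_t)$ on $[0,2b]$, so \eqref{saddle} and \eqref{rho} give $\xi_0=b+O(1/b)$. Also $2\sigma^2\to1$, because $\xi_0\lambda_i\le b\varepsilon\to0$. Hence, uniformly in $t$,
\[
g_*\sim\phi(b)e^{\rho(bu_t)},\qquad (b\xi_0)^{d/2}/\xi_0\sim b^{d-1}.
\]
This shows that $\alpha_*(b)\sim L_b\phi(b)/b$. If $N=o(b^2)$, the factors $\kappa$ and $\kappa_*$ both tend to one uniformly, so $\alpha(b)\sim\sqrt2\,\alpha_*(b)$. \qed

\section*{Appendix C: Proof of Lemma \ref{cum}}

(a) Diagonalize $a\otimes\Gamma$ and expand the logarithm as in \eqref{psi}. The quadratic term is $\frac12\|a\|^2$, and the rest is
\[
\rho(a)=\sum_{k\ge3}\frac{2^{k/2-1}}k\tr(a^k)\tr(\Gamma^k).
\]
The gradient of $\tr(a^k)/k$ is $a^{k-1}$, and $\tr(\Gamma^k)\le\varepsilon^{k-2}$. Therefore
\[
\|\nabla\rho(a)\|\le\|a\|\sum_{j\ge1}(\sqrt2\,\varepsilon\|a\|)^j\le3\varepsilon\|a\|^2 .
\]

(b) Applying the hypothesis to $\pm a/(3\|a\|)$ gives $\E|Y(a)|^q\le C_q\|a\|^q$. It suffices to treat $q>d$. For such $q$, the Sobolev inequality on a convex body \citep[Theorem 4.12]{AF} states that $\sup_\Theta|f|^q\le C_q\int_\Theta(|f|^q+|\nabla f|^q)$ for $f\in C^1$. Apply it to $f=Y(a(\cdot))$ and take expectations. \qed

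\section*{Appendix D: Proof of Lemma \ref{geo}}

(a) Each $r_k$ occurs at most $2\tau$ times in $R_\tau$, and at most $2|\tau'-\tau|$ times in $R_{\tau'}-R_\tau$. Hence
\[
\|R_\tau\|\ge\sqrt\tau,\qquad\|R_\tau\|_{C^3}\le C\sqrt\tau,\qquad\|R_{\tau'}-R_\tau\|_{C^3}\le C\sqrt{|\tau'-\tau|}.
\]
On $\{\|a\|\ge1\}$, each derivative of $a\mapsto a/\|a\|$ is bounded independently of the dimension. Applying this map to $R_\tau/\sqrt\tau$ gives the first claim, and hence the second when $\delta\ge1/2$. If $\tau<\tau'\le2\tau$, apply the mean value theorem on the segment from $R_\tau/\sqrt\tau$ to $R_{\tau'}/\sqrt\tau$, which stays in $\{\|a\|\ge1\}$. The case $\tau'<\tau$ is symmetric.

(b) Let $A=u_{\tau'}(\theta')-u_\tau(\theta)$. The diagonal entries that belong to only one of the two windows give $\|A\|^2\ge c\delta$. If $\tau'\le d$ this suffices, since then $\delta\ge1/(d+1)$ and $\Theta$ is bounded. Otherwise we may assume by symmetry that $d<\tau\le\tau'$. Put $\gamma=1/\|R_\tau(\theta)\|$ and $\gamma'=1/\|R_{\tau'}(\theta')\|$. For $0\le k\le d$, the entry $e_k=\gamma'r_k(\theta')-\gamma r_k(\theta)$ occurs in $A$ at least $\tau-d\ge\tau/(d+1)$ times. Moreover $\gamma[r_k(\theta')-r_k(\theta)]=e_k-e_0r_k(\theta')$ and $\gamma^2\ge c/\tau$. The third regularity condition now gives
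\[
|\theta'-\theta|^2\le C\tau\sum_{k=0}^de_k^2\le C\|A\|^2 .
\]

(c) Put $v_\tau(\theta,\theta')=\langle R_\tau(\theta),R_\tau(\theta')\rangle$. Then
\[
v_{\tau+1}-v_\tau=\sum_{|k|\le\tau}r_{|k|}(\theta)r_{|k|}(\theta'),\qquad
\langle u_\tau(\theta),u_{\tau'}(\theta')\rangle=\frac{v_{\min(\tau,\tau')}(\theta,\theta')}{\sqrt{v_\tau(\theta,\theta)\,v_{\tau'}(\theta',\theta')}} .
\]
At $\theta'=\theta$, the increments $v_{\tau+1}-v_\tau$ lie in $[1,C]$ and converge, and $v_\tau/\tau$ has the same limit. Thus $\mu=\tau(v_{\tau+1}-v_\tau)/v_\tau$ is bounded below and tends to one. For $i\le j$ we likewise get
\[
\tau\|u_{\tau+i}(\theta)-u_{\tau+j}(\theta)\|^2=2\tau\Big(1-\sqrt{v_{\tau+i}/v_{\tau+j}}\Big)\to j-i .
\]
As functions of $(\theta,\theta')$, the increments are bounded in $C^1$. So $v_\tau/\tau$ is bounded in $C^1$ and differs from $v_{\tau+i}/\tau$ by $O(1/\tau)$ in $C^1$. The formula for the inner product gives the last claim. \qed

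\section*{Appendix E: Proof of Lemma \ref{taub}}

Let $T(x)=\PP(X_b>x)$ and $f(y)=b\,e^{b^2/2+by}\,T(b+y)/L_b$. Since $\int_\R e^{\xi x}T(x)\,dx=\E e^{\xi X_b}/\xi$ for $\xi>0$, the hypothesis says that $\int e^{sy}f(y)\,dy\to e^{s^2/2}$ for every $s$. By the continuity theorem for moment generating functions, $f(y)\,dy$ converges weakly to $\phi(y)\,dy$. It remains to show that $f(0)\to\phi(0)$ and that $T$ is continuous at $b$.

The inequality of \citet{Eh} states that, for the standard Gaussian measure $\gamma$, nonempty convex sets $A,A'$ and $0<\lambda<1$,
\[
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(A')),
\]
whenever the right side is defined. Applied to sublevel sets, it shows that the nondecreasing function $w=\Phi^{-1}(1-T)$ is concave where it is finite.

Markov's inequality gives $T(3b/4)\le e^{-3b^2/4}\E e^{bX_b}\to0$, so $w(3b/4)\ge0$ for large $b$. Since $\int_1^2f$ has a positive limit, $T(b+1)\ge e^{-2b^2}$ for large $b$, and so $w(b+1)\le2b$. By concavity, on $(b-1,b+1)$ the function $w$ is continuous and nonnegative, with slope at most $2b/(b/4-1)\le9$. On this interval $T$ is therefore continuous, and $(w^2/2)''=w'^2+ww''\le81$ in the sense of distributions. Now
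\[
\log T=-\frac{w^2}2+\log\int_0^\infty e^{-wv}\phi(v)\,dv .
\]
The last term is a convex decreasing function of the concave function $w$, so it is convex. Hence $\tilde f(y)=e^{41y^2}f(y)$ is log-convex, and thus convex, on $(-1,1)$. For $0<\eta<1/2$, convexity gives
\[
\frac2\eta\int_0^\eta\tilde f-\frac1{2\eta}\int_0^{2\eta}\tilde f\ \le\ f(0)\ \le\ \frac1{2\eta}\int_{-\eta}^\eta\tilde f .
\]
Let $b\to\infty$ and then $\eta\to0$. By weak convergence, both bounds tend to $\phi(0)$. \qed

\section*{Appendix F: Proof of Proposition \ref{grow}}

(a) Since $\varepsilon\le1$, Lemma \ref{cum}(a) shows that Lemma \ref{cum}(b) applies to $Y=Q$. With Lemma \ref{geo}(a), it gives $\E|M_\tau|^q\le C_q$. So $\PP(M\ge b)\le C_qNb^{-q}$ for every $q$. Also $|H|\le C$ and $\kappa\le1$, so \eqref{saddle} gives $\alpha(b)\le CNb^de^{-b/3}$. For $q$ large enough, both bounds tend to zero.

(b) Put $\ell=\varepsilon/\sqrt2$, the largest $\lambda_i$ for $\tau=1$. Then $W(1,\theta)\ge\ell Z^2-\tr(\Gamma)/\sqrt2$ for a standard normal $Z$, so
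\[
\PP(M\ge b)\ge e^{-b/(2\ell)-o(b)} .
\]
Since $W(1,\theta)$ does not depend on $\theta$, the term $\tau=1$ in \eqref{alpha} vanishes.

For $\tau\ge2$, the largest $\lambda_i$ is $\ell\,\|R_\tau\|_{\rm op}/\|R_\tau\|$. The ratio of norms is continuous in $\theta$, and it is less than one because $R_\tau$ is positive definite. It is also uniformly $O(\tau^{-1/2})$, because the absolute row sums of $R_\tau$ are bounded. It is therefore at most some $\beta<1$ for all $\tau\ge2$ and $\theta\in\Theta$.

Fix $\xi$ with $1/(2\ell)<\xi<1/(2\beta\ell)$. By \eqref{psi}, $\psi(\xi)\le\xi^2/(1-2\xi\beta\ell)$ for all these $(\tau,\theta)$. Using this $\xi$ in place of $1/3$ in the bound on $g$ in \eqref{saddle}, we obtain $\alpha(b)=O(Nb^de^{-\xi b})$. This is exponentially smaller than the lower bound on $\PP(M\ge b)$. \qed

\end{document}
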